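# The Highest Uniform Breakdown Point for Estimation and Variable Selection in the Spatial Durbin Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the spatial Durbin model, one bad record enters the equations of all its neighbours, so the breakdown points of ordinary regression do not carry over. We determine the critical fraction $\alpha^*$ of records (response, covariates and row of the weight matrix $W$) that can be replaced arbitrarily while the estimation error stays of the order of the noise level, uniformly in the parameters. We assume that $W$ and $(I-\rho W)^{-1}$ have bounded norms, that the coefficients are sparse, and that covariates and errors are well-conditioned linear images of independent sub-Gaussian variables with bounded densities. We characterize $\alpha^*$ for every such sequence of weight matrices and give a trimmed estimator that tolerates every smaller fraction. If the spectrum of $W$ is diffuse, $\alpha^*$ is the lower limit of $1/2-\operatorname{rank}(WD-DW^T)/(4n)$, with $D$ a generic diagonal matrix. For independent weights with bounded densities on any graph, it is the lower limit of $(2\nu_f-\nu)/(2n)$, where $\nu$ and $\nu_f$ are the matching and fractional matching numbers. Lattices and locally tree-like regular graphs have $\alpha^*=1/4$ for any fixed number of neighbours, while group designs give every value in $[0,1/2)$. Away from the common factor restriction, the same threshold governs the selection of strong variables. For fixed sparsity and a known planar graph of bounded degree, a polynomial-time version has the same breakdown point.

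**Keywords:** spatial Durbin model; breakdown point; robust variable selection; matroid parity; matching number

## 1. Introduction

The spatial Durbin model (SDM), $Y=\rho WY+X\beta+WX\delta+\sigma\varepsilon$, is a basic tool for measuring spillovers (Anselin, 1988) [1]. With clean data, the role of the network is well studied. Bramoullé et al. (2009) [2] tied identification to the linear independence of $I$, $W$ and $W^2$. Hayes and Levin (2024) [3] and Wang and Jadbabaie (2025) [4] showed how estimation deteriorates as neighbourhoods grow.

In ordinary regression, least trimmed squares resists almost half of the data being replaced (Rousseeuw, 1984) [5]. Wang et al. (2013) [6] combined this breakdown point with the oracle property by using the exponential squared loss. Song et al. (2021) [7] and Liu, Song and Cheng (2023) [8] brought that loss to spatial models, with the aim of resisting outliers and errors in $W$. Their evidence for robustness is numerical. Other robust spatial methods include the forward search of Cerioli and Riani (2003) [9] and the M-estimators of Tho et al. (2023) [10] and Mutis et al. (2026) [11].

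The difficulty is that outliers spread through the spatial lags. With $d$ neighbours per unit, a fraction $1/(d+1)$ of bad records can spoil every residual. Genton and Lucas (2003) [12] studied the breakdown of particular estimators under dependence, and Ma and Genton (2000) [13] found the value 25% for an autocovariance estimator. For regression with independent errors, Müller (1995) [14] and Mili and Coakley (1996) [15] expressed the highest breakdown point in terms of the design. We know of no such result for spatial models, and of no earlier SDM estimator with a breakdown guarantee that does not decay with $d$.

This paper determines how many outliers a given network allows any method to resist. The results, under Assumptions 1–4 below, are as follows.

1. We characterize the highest uniform breakdown point for every sequence of weight matrices, and we attain it. The characterization is a robust form of the condition in [2].
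2. We evaluate it in closed form. For diffuse spectra it is given by one matrix rank, through a theorem of Lovász (1979) [16]. For independent weights on an arbitrary graph it is given by two matching numbers.
3. We show that it is also the threshold for selecting strong variables away from the common factor restriction, and that attaining it need not cost the oracle property on clean data.
4. For fixed sparsity, we attain it in polynomial time on known planar graphs of bounded degree.

Section 2 presents the method and the main theorems. Section 3 gives the algorithm, Section 4 treats standard weight matrices, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Variable Selection and Estimation

### 2.1. Spatial Durbin Model with Replaced Records

Let $Y\in\mathbb R^n$, $X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{n\times n}$ satisfy

$$Y=\rho_0WY+X\beta_0+WX\delta_0+\sigma\varepsilon,\qquad \sigma>0. \tag{1}$$

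Let $\Theta_s$ be the set of $\theta=(\rho,\beta,\delta)\in\mathbb R^{2p+1}$ with $(\beta_l,\delta_l)\ne0$ for at most $s$ indices $l$. The true value $\theta_0$ lies in $\Theta_s$ and has $|\rho_0|\le\bar\rho$, where $\bar\rho\in(0,1)$ is fixed. The quantities $W$, $p$ and $s$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{sv}_m$ for the $m$th largest singular value, and $e_j$ for a coordinate vector.

Record $i$ consists of $Y_i$ and the $i$th rows of $X$ and $W$. An adversary who knows the data and the parameters replaces at most $k=\lfloor\alpha n\rfloor$ records by arbitrary values. We observe the result $(\tilde Y,\tilde X,\tilde W)$.

Put $\lambda_0=\delta_0+\rho_0\beta_0$ and $(\Delta\rho,\Delta\beta,\Delta\delta)=\theta-\theta_0$. The error $\ell(\theta)$, in units of the noise level, is defined by

$$\sigma^2\ell(\theta)^2=\|\Delta\beta\|^2+\|\Delta\delta+\Delta\rho\,\beta_0\|^2+(\Delta\rho)^2(\|\lambda_0\|^2+\sigma^2). \tag{2}$$

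This form allows for the common factor restriction $\lambda_0=0$, under which the effect of $X$ on $Y$ does not depend on $\rho_0$. If $\|\beta_0\|=O(\|\lambda_0\|)$, then $\sigma\ell$ is of the same order as $\|\Delta\beta\|+\|\Delta\delta\|+|\Delta\rho|(\|\beta_0\|+\|\delta_0\|+\sigma)$.

**Definition 1.** *A fraction $\alpha$ is tolerable if there are estimators $\hat\theta$ and a constant $B$ such that $P\{\ell(\hat\theta)>B\}\to0$ as $n\to\infty$, uniformly over $\theta_0$, $\sigma$ and the adversary. The highest uniform breakdown point $\alpha^*$ is the supremum of the tolerable fractions.*

Throughout, $\sup\emptyset=0$. For equivariant estimators in ordinary regression, the worst-case error in units of $\sigma$ does not depend on the parameters, and Definition 1 asks for bounded maximal bias. Uniformity takes the place of equivariance, without which a constant estimator would never break down (Davies and Gather, 2005) [17]. It requires an exact fit in the limit $\sigma\to0$.

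### 2.2. Variable Selection Method for SDM

Write the residual vector as

$$r(\theta)=(Y-X\beta)-W(\rho Y+X\delta).$$

For a set $S$ of units, define

$$V_S=\{z\in\mathbb R^n:\ z_j=0\text{ and }(W^Tz)_j=0\text{ for all }j\in S\}, \tag{3}$$

and let $P_S$ be the orthogonal projection onto $V_S$. For $z\in V_S$, the contrast $z^Tr(\theta)$ involves no record in $S$. Since $\dim V_S\ge n-2|S|$, a bad record costs at most two contrasts, however many residuals it spoils.

Let $\tilde P_S$ and $\tilde r$ be computed from the observed data. The estimator is

$$Q(\theta)=\min_{|S|\le k}\|\tilde P_{S\cup F}\,\tilde r(\theta)\|,\qquad \hat\theta\in\arg\min_{\theta\in\Theta_s}Q(\theta),\qquad \hat\sigma=\frac{Q(\hat\theta)}{\sqrt n}. \tag{4}$$

Here $F$ is a fixed set, empty except in Section 3. The minimum exists because (4) is a finite collection of least squares problems. The method uses only the data, $k$ and $s$. It combines trimming [5] with the idea, familiar from error correction (Candès and Tao, 2005) [18], of annihilating an unknown term by a linear map.

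### 2.3. Breakdown Point and Large Sample Properties

Fix $K\ge1$. We make the following assumptions.

**Assumption 1.** *$\|W\|\le K$, and $\|(I-\rho W)^{-1}\|\le K$ for $|\rho|\le\bar\rho$.*

**Assumption 2.** *$\operatorname{vec}X=\Gamma\xi$, where the square matrix $\Gamma$ has singular values in $[1/K,K]$. The coordinates of $\xi$ are independent and centred, with densities and sub-Gaussian norms at most $K$.*

**Assumption 3.** *The errors $\varepsilon_i$ are independent of $X$ and i.i.d. with a fixed density. This density and their sub-Gaussian norm are at most $K$.*

**Assumption 4.** *$1\le s\le p$, $s=o(n)$ and $s\log(ep/s)\le n$.*

The covariates may be spatially correlated, the errors may be skewed, and $W$ need not be symmetric or sparse. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$. A *unit quadratic* is a real polynomial $q(w)=q_0+q_1w+q_2w^2$ with $q_0^2+q_1^2+q_2^2=1$.

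The first theorem shows that the observable criterion is comparable to the unobservable error.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $m\ge12s+6$ and $\tau\in(0,1]$. Suppose that $\mathrm{sv}_m(P_Sq(W))\ge\tau$ for all unit quadratics $q$ and all $|S|\le2k+|F|$. For every $\theta_0$, $\sigma$ and $t\ge1$, with probability at least $1-2e^{-tn}$,*

$$\tau^2e^{-Ctn/m}\le\frac{Q(\theta)}{\sigma\sqrt n\,\{1+\ell(\theta)\}}\le C\sqrt t \tag{5}$$

*for all $\theta\in\Theta_s$ and all replacements of at most $k$ records.*

Now define

$$\Psi_n(x)=\min_{|S|\le x}\ \min_{q\text{ unit}}\frac{\|P_Sq(W)\|_F^2}{n},\qquad \mu^*=\sup\Big\{\mu\ge0:\liminf_n\Psi_n(\mu n)>0\Big\}. \tag{6}$$

The inequality $\Psi_n(0)>0$ is the linear independence condition of [2]. The number $\mu^*$ is the fraction of units that must be removed before this independence is asymptotically lost on the remaining contrasts.

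**Theorem 2.** *(Breakdown Point). Under Assumptions 1–4, $\alpha^*=\mu^*/2$. More precisely:*

1. *If $\alpha<\mu^*/2$, there is a constant $B$ such that (4) satisfies $P\{\ell(\hat\theta)>B\}\le2e^{-n}$ for all large $n$, uniformly over $\theta_0$, $\sigma$ and the adversary.*
2. *If $\alpha>\mu^*/2$, there are $B_n\to\infty$ and a subsequence along which every estimator has worst-case probability at least $1/2-o(1)$ of an error $\ell\ge B_n$. This holds even if $W$, $\sigma$ and the laws of $X$ and $\varepsilon$ are known.*

The next two theorems evaluate (6) without a search over subsets. Let

$$\kappa(W)=\max_S\operatorname{rank}W_{S^c,S}\le n/2 .$$

We call the sequence $W$ *diffuse* if for every $\eta>0$ there is $t>0$ such that, for all large $n$ and all $\zeta\in\mathbb C$, at most $\eta n$ singular values of $W-\zeta I$ are below $t$. For symmetric $W$, this means that no subsequential limit of the eigenvalue distribution has an atom.

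**Theorem 3.** *(Rank Formula). Under Assumptions 1–4,*

$$\alpha^*\le\liminf_n\frac{n-\kappa(W)}{2n}=\liminf_n\Big\{\frac12-\frac{\operatorname{rank}(WD-DW^T)}{4n}\Big\}, \tag{7}$$

*where $D$ is any diagonal matrix outside a set of measure zero. If $W$ is diffuse, equality holds, and in particular $\alpha^*\ge1/4$.*

Networks with hubs and leaves need not be diffuse, and the next theorem covers them. For a graph $G$, let $\nu(G)$ be the largest number of disjoint edges. Let $\nu_f(G)$ be the fractional matching number, so that $2\nu_f(G)$ is the largest number of vertices covered by disjoint edges and cycles.

**Theorem 4.** *(Matching Formula). Let $G_n$ be any simple undirected graphs on the $n$ units. Let the weights $w_{ij}$, over ordered adjacent pairs, be independent with densities at most $K$, and let all other entries of $W$ be zero. Suppose that Assumptions 1–4 hold given the weights. Then, for almost every realization of the weights,*

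$$\alpha^*=\liminf_n\frac{2\nu_f(G_n)-\nu(G_n)}{2n}. \tag{8}$$

Assumption 1 holds, for example, when the degrees are at most a fixed $d$ and the weights lie in $[0,1/d]$. Formula (8) gives $1/4$ for graphs with a perfect matching and $\liminf\nu/(2n)$ for bipartite graphs. Its largest value is $1/3$, attained by disjoint triangles.

### 2.4. Selection Consistency and Oracle Properties

Put $\theta^\sharp=(\rho\|(\beta,\delta)\|,\beta,\delta)$, so that all entries have the units of $Y$. Let $\mathcal P(b)$ be the set of $(\theta_0,\sigma)$ such that $\|\beta_0\|\le K\|\lambda_0\|$ and every nonzero entry of $\theta_0^\sharp$ has absolute value at least $b\sigma$.

**Theorem 5.** *Let Assumptions 1–4 hold.*

1. *Let $\alpha<\alpha^*$ and $b_n\to\infty$. The entries of $\hat\theta^\sharp$ exceeding $\sqrt{b_n}\,\hat\sigma$ in absolute value are exactly those in the support of $\theta_0^\sharp$, with probability tending to one uniformly over $\mathcal P(b_n)$ and the adversary.*
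2. *Let $\alpha>\alpha^*$ and $s\ge2$. For some $b_n\to\infty$, every selection rule has worst-case error probability at least $1/2-o(1)$ over $\mathcal P(b_n)$, along a subsequence.*
3. *Let $\alpha<\alpha^*$, let $A$ be a sufficiently large constant, and let $\check\theta$ be any estimator with values in $\Theta_s$. Set $\theta^\dagger=\check\theta$ if $Q(\check\theta)\le AQ(\hat\theta)$, and $\theta^\dagger=\hat\theta$ otherwise. Then $\theta^\dagger$ satisfies Theorem 2(1). Moreover, $P(\theta^\dagger=\check\theta)\to1$ whenever $P\{\ell(\check\theta)\le1\}\to1$.*

Part (3) uses the cross-checking idea of He and Wang (1996) [19]. If $\check\theta$ is consistent and has the oracle property on clean data, then $\theta^\dagger$ has the same selected model and limit law there.

The proofs of Theorems 1–5 are given in Appendices A–E.

## 3. Algorithm for Model Solving

Suppose that the off-diagonal support of $W$ lies in a known planar graph of bounded degree. We set reported off-diagonal weights outside this graph to zero, which changes no clean record.

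By Lipton and Tarjan (1980) [20], for any $b$ one can find in polynomial time $O(n/\sqrt b)$ vertices whose removal leaves components of size at most $b$. Let $F$ consist of these vertices and their neighbours. Given $\alpha<\alpha^*$, fix $b$ so large that $2k+|F|\le\mu n$ for some $\mu<\mu^*$.

If $z$ is supported on one component and vanishes on $F$, then $\tilde W^Tz$ is supported on that component. Hence $\tilde V_{S\cup F}$ is an orthogonal sum over components. Each summand depends only on the part of $S$ in its component.

**Algorithm 1: Elemental fits of local contrasts**

1. For each component and each of its subsets, compute an orthonormal basis of the corresponding summand. Collect these $O(n)$ vectors in a list.
2. For each $j\le2s+1$, choose in all possible ways $j$ coordinates of $\theta$ involving at most $s$ covariates and $j$ vectors $z$ from the list. Set the other coordinates to zero and solve $z^T\tilde r(\theta)=0$ when the system is nonsingular. Include $\theta=0$.
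3. Evaluate $Q^2$ at each solution by dynamic programming over the components, with the number of units trimmed so far as the state.
4. Return the solution with the smallest $Q$.

**Theorem 6.** *In this setting, let Assumptions 1–4 hold and let $s$ be fixed. Algorithm 1 uses $O(p^sn^{2s+3})$ arithmetic operations. Its output may replace $\hat\theta$ in Theorems 2(1), 5(1) and 5(3).*

**Proof.** There are $O(p^sn^{2s+1})$ candidates, and each evaluation costs $O(n^2)$.

For accuracy we use the volume sampling argument of Dereziński and Warmuth (2017) [21]. At the optimal $S$ and support, (4) is a least squares problem $\min_x\|Mx-y\|$ whose rows come from the list. Discard dependent columns, so that $M$ has full column rank $j\le2s+1$. Let $x_I$ solve the equations in a set $I$ of $j$ rows with $M_I$ invertible. The minor of $[M,y]$ on rows $I\cup\{i\}$ is $\pm\det M_I$ times the $i$th residual of $x_I$. The Cauchy–Binet formula gives

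$$\sum_I(\det M_I)^2\|Mx_I-y\|^2\le(j+1)\det([M,y]^T[M,y])=(j+1)\sum_I(\det M_I)^2\min_x\|Mx-y\|^2 .$$

So the output has $Q\le\sqrt{2s+2}\,\min Q$. Inequality (A4) below holds for this $F$, and the proofs based on it are unchanged by a constant factor. ∎

## 4. Examples

Assumptions 1–4 are in force in Sections 4.1–4.3. The propositions are proved in Appendix F.

### 4.1. Lattice Weights

Let the units form a growing cube in $\mathbb Z^g$, and fix a finite nonempty set $\mathcal N\subset\mathbb Z^g\setminus\{0\}$. *Lattice weights* have $|w_{ij}|\ge1/K$ when $j-i\in\mathcal N$ and $w_{ij}=0$ otherwise. They include row-normalized rook, queen, band and fixed-distance weights.

**Proposition 1.**

1. *Lattice weights have $\alpha^*=1/4$. At $\alpha=1/4-\eta$, one can take $B=e^{C/\eta}$ in Theorem 2.*
2. *This exponential growth cannot be avoided in general. For each integer $b\ge1$, there are weights in $\{1/4,1/2\}$ on the path with the following property. For standard normal errors, $\eta=1/(32b+8)$ and large $n$, every estimator has worst-case probability at least $1/4$ of $\ell\ge c2^b/b$.*
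3. *For lattice weights, let $\alpha>1/4$, let $p\ge s\ge2$ be fixed, and let the rows of $X$ be i.i.d. with a fixed density. There is $h>0$, independent of $n$ and $\sigma$, such that adversaries can make the observed laws under $(0,0,e_1)$ and $(0,he_2,e_1)$ agree up to $o(1)$ in total variation.*

By part (3), above the threshold a covariate with a fixed effect cannot be told from an irrelevant one, however small the noise is.

### 4.2. Locally Tree-like Regular Graphs

**Proposition 2.** *Fix $d\ge2$. Let $A$ be the adjacency matrix of a $d$-regular graph with $o(n)$ cycles of each fixed length. Then $W=A/d$ has $\alpha^*=1/4$.*

Random regular graphs are the standard example. The degree may be arbitrarily large, but it must be fixed. If $\|W\|_F^2=o(n)$, as for equal row-normalized weights with growing degrees, then $q(w)=w$ in (6) gives $\alpha^*=0$.

### 4.3. Group Interactions

Let the units form groups of sizes $m\in\{2,\dots,M\}$, with weight $1/(m-1)$ on every other member. Let $\pi_m$ be the limiting share of units in groups of size $m$.

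**Proposition 3.** *For group interactions,*

$$2\alpha^*=\sum_m\pi_m\frac{m-1}m-\max\Big\{\max_m\pi_m\frac{m-1}m,\ \max_{m<m'}\Big(\pi_m\frac{m-2}m+\pi_{m'}\frac{m'-2}{m'}\Big)\Big\}.$$

Equal sizes give $\alpha^*=0$, and equal shares give $\alpha^*\to1/2$ as $M\to\infty$. By continuity, every value in $[0,1/2)$ occurs. Thus variation in group size, which identifies the model (Lee, 2007) [22], can also make it more resistant to outliers than any lattice.

### 4.4. Comparison with the Exponential Squared Loss

The estimator of [8] minimizes $n^{-1}\sum_i\{1-\exp(-\tilde r_i^2/\gamma)\}$ plus a weighted $\ell_1$ penalty on $(\beta,\delta)$. Hold $\gamma$ and the penalty weights fixed and positive, and restrict to $|\rho|\le\bar\rho$. Let $W$ be nonnegative and row-normalized. Take a proper subset $S$ such that every other unit has a neighbour in $S$, and add $L\to\infty$ to the responses in $S$.

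The objective at $\theta=0$ stays bounded away from 1 from below, so the fitted $(\beta,\delta)$ stays bounded. If the fitted $\rho$ stayed away from zero along a sequence, every residual would diverge and the objective would have lower limit at least 1. Hence the fitted $\rho$ tends to zero, whatever $\rho_0$ is.

On the queen lattice, a fraction $1/9+o(1)$ of the responses suffices for this. With square neighbourhoods of $d$ units, $1/(d+1)+o(1)$ suffices. Estimator (4) tolerates every fraction below $1/4$ in both cases.

## 5. Conclusions

Under Assumptions 1–4, the highest uniform breakdown point of the SDM depends only on the weight matrices and is given by (6). It is attained by trimming records, rather than residuals, and keeping all contrasts that do not involve them. It is a matrix rank for diffuse spectra and a combination of matching numbers for independent weights.

Three limits remain. The error bound can be very large near the threshold, as Proposition 1(2) shows it sometimes must be. Errors in $W$ are covered only in the rows of replaced records. We also do not know whether the threshold can be attained in polynomial time on random regular graphs.

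## Appendix A. Proof of Theorem 1

**Step 1: removing the outliers.** Let $S_0$ be the replaced set and let $S\supseteq S_0$. If $z$ vanishes on $S$, then $\tilde W^Tz=W^Tz$. Hence $\tilde V_S=V_S$, and $z^T\tilde r(\theta)=z^Tr(\theta)$ for $z\in V_S$. The spaces $\tilde V_S$ shrink as $S$ grows. Adjoining $S_0$ to the set in (4) gives the lower bound below, and choosing $S=S_0$ gives the upper bound:

$$\min_{|S|\le2k+|F|}\|P_Sr(\theta)\|\le Q(\theta)\le\|r(\theta)\|. \tag{A1}$$

Both bounds involve only clean data.

**Step 2: a representation of the residual.** Put $R=(I-\rho_0W)^{-1}$ and $X_0=\varepsilon$. Substituting (1) gives

$$r(\theta)=H(u):=\sum_{l=0}^pu_l(W)RX_l,$$

where $u_0(w)=\sigma(1-\rho w)$ and, for $l\ge1$,

$$-u_l(w)=(1-\rho_0w)\{\Delta\beta_l+(\Delta\delta_l+\Delta\rho\,\beta_{0l})w\}+\Delta\rho\,\lambda_{0l}w^2 .$$

Identify each $u_l$ with its coefficient vector in $\mathbb R^3$. The map $(x,y,z)\mapsto(x,y-\rho_0x,z-\rho_0y)$ and its inverse have norms at most 3. Also, $1+\rho^2$ and $1+(\Delta\rho)^2$ are within a factor 3 of each other. Therefore

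$$c\sigma\{1+\ell(\theta)\}\le\|u\|\le C\sigma\{1+\ell(\theta)\}. \tag{A2}$$

For $\theta\in\Theta_s$, $u$ is supported on a set $J$ consisting of $0$, the true support and at most $s$ further indices. There are at most $(ep/s)^s\le e^n$ such sets, and $3|J|\le6s+3\le m/2$.

**Step 3: the upper bound.** Let $X_J$ have columns $X_l$, $l\in J$. For unit vectors $a$ and $b$, the variable $a^TX_Jb$ has mean at most $C\sqrt n$ in absolute value, and its centred version has sub-Gaussian norm at most $C$. Take a union bound over $J$ and over $1/4$-nets of the two spheres, which involves at most $e^{Cn}$ terms. With probability at least $1-e^{-tn}$, we obtain $\|X_J\|\le C\sqrt{tn}$ for every $J$. By Assumption 1,

$$\|H(u)\|\le L\|u\|,\qquad L=C\sqrt{tn}, \tag{A3}$$

for every $u$ supported on some $J$. With (A1) and (A2), this proves the upper bound in (5).

**Step 4: a small-ball bound.** Fix $|S|\le2k+|F|$ and a unit vector $u$. Write $P_SH(u)=M\chi$, where $\chi=(\varepsilon,\xi)$ has independent coordinates. Since $\Gamma\Gamma^T\succeq cI$ and $RR^T\succeq cI$,

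$$MM^T\succeq c\,P_S\sum_lu_l(W)u_l(W)^TP_S .$$

The $3\times3$ matrix $\sum_lu_lu_l^T$ has trace one, so it dominates $qq^T/3$, where $q$ is its leading unit eigenvector. The linear map $G\mapsto\sum_{a,b=0}^2G_{ab}W^a(W^b)^T$ preserves positive semidefiniteness. Hence $MM^T\succeq cP_Sq(W)q(W)^TP_S$, and $\mathrm{sv}_m(M)\ge c\tau$.

It follows that $\|M\chi\|\ge c\tau\|\Pi\chi\|$ for an orthogonal projection $\Pi$ of rank $m$. Theorem 1.1 of Rudelson and Vershynin (2015) [23] states that such a projection of independent variables with densities at most $K$ has density at most $(CK)^m$. A ball of radius $x$ in $\mathbb R^m$ has volume at most $(Cx/\sqrt m)^m$. Thus

$$P\{\|P_SH(u)\|\le x\}\le\Big(\frac{Cx}{\tau\sqrt m}\Big)^m .$$

**Step 5: the lower bound.** For $h\le1$ and each $J$, take an $h$-net of the unit sphere with at most $(3/h)^{m/2}$ points. The probability that $\|P_SH(u)\|\le2hL$ for some $S$, $J$ and net point $u$ is at most

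$$e^{2n}\Big(\frac{C_1htn}{\tau^2m}\Big)^{m/2},$$

where $C_1\ge1$ depends only on $K$. Choose $h=\tau^2m\,e^{-6tn/m}/(C_1tn)$, which makes this at most $e^{-tn}$.

Outside this event and the one in Step 3, (A3) gives $\|P_SH(u)\|\ge hL\|u\|$ for all these $S$ and all $u$ supported on some $J$. Since $tn/m\ge1$, we have $hL\ge\sqrt n\,\tau^2e^{-Ctn/m}$. Now apply (A1) and (A2). ∎

## Appendix B. Proof of Theorem 2

### Appendix B.1. Proof of Theorem 2(1)

Suppose that $2k+|F|\le\mu n$ with $\mu<\mu^*$. Since $\Psi_n$ is nonincreasing, $\Psi_n(\mu n)\ge\psi$ for some $\psi\in(0,1]$ and all large $n$.

Every unit quadratic has $\|q(W)\|^2\le3K^4$. Hence, for $|S|\le\mu n$, at least $\psi n/(6K^4)$ singular values of $P_Sq(W)$ are at least $\sqrt{\psi/2}$. As $s=o(n)$, Theorem 1 applies with $t=1$. With probability at least $1-2e^{-n}$,

$$c_\psi\sigma\sqrt n\,\{1+\ell(\theta)\}\le Q(\theta)\le C\sigma\sqrt n\,\{1+\ell(\theta)\}\qquad(\theta\in\Theta_s), \tag{A4}$$

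where $c_\psi>0$ depends only on $K$ and $\psi$. Since $Q(\hat\theta)\le Q(\theta_0)$, we get $\ell(\hat\theta)\le C/c_\psi$. ∎

### Appendix B.2. Proof of Theorem 2(2)

We use a standard coupling argument; see, for example, Acharya et al. (2021) [24]. Suppose that samples from two parameter values are coupled so that they differ in at most $2k$ records, except with probability $\epsilon$. Form a hybrid that takes the first $k$ differing records from one sample and the rest from the other. Under either parameter value, the adversary can draw the other sample from its conditional law and report the hybrid whenever at most $2k$ records differ. The two observed laws are then within $\epsilon$ in total variation.

We also use the following fact. If $Z$ has a density and the matrices $T$ tend to $I$, then $TZ\to Z$ in total variation. To see this, approximate the density in $L^1$ by continuous functions of compact support. In the same way, the total variation distance $\omega(a)$ between $\varepsilon_1$ and $\varepsilon_1+a$ tends to zero as $a\to0$.

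**Lemma A1.** *Fix $n$, a set $S$ with $|S|<2k$, a unit quadratic $q$ and $t>0$. Let $l=1$; if $q_2=0$ and $s\ge2$, we also allow $l=2$. Put $v=P_Sq(W)X_l$ and*

$$\theta^{(0)}=(0,0,e_1),\qquad\theta^{(1)}=\theta^{(0)}+\sigma t\,(q_2,\ q_0e_l,\ q_1e_l).$$

*There are adversaries, leaving $W$ unchanged, for which the observed laws are at total variation distance at most*

$$\frac{\sum_iE\,\omega(tv_i)}{2k-|S|}+o(1)\qquad(\sigma\to0). \tag{A5}$$

*For small $\sigma$, every $\theta$ has error at least $t/3$ with respect to one of the two parameter values.*

**Proof.** The space $V_S^\perp$ is spanned by $e_j$ and $We_j$, $j\in S$. Hence

$$q(W)=P_Sq(W)+U_1+WU_2,$$

where the rows of $U_1$ and $U_2$ vanish outside $S$.

Given $X$, draw pairs $(\varepsilon_i,\varepsilon_i')$ independently over $i$. Give both marginals the error law, and couple them so that $\varepsilon_i=\varepsilon_i'+tv_i$ except with probability $\omega(tv_i)$. Then $(X,\varepsilon)$ and $(X,\varepsilon')$ both have the model law, and $Y=WX_1+\sigma\varepsilon$ is a sample from $\theta^{(0)}$.

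Define a second data set by changing only the first covariate and the response:

$$X_1'=X_1-\sigma tU_2X_l,\qquad Y'=WX_1+\sigma(\varepsilon'+tv+tU_1X_l).$$

The two data sets agree outside $S$, except where the coupling of the errors fails. By Markov's inequality, they differ in more than $2k$ records with probability at most the first term of (A5).

Since $q_2X_1=q_2X_l$, the residual of $(X',Y')$ at $\theta^{(1)}$ is

$$\sigma\varepsilon'+\sigma t\{P_Sq(W)+U_1+WU_2-q(W)\}X_l+O(\sigma^2)=\sigma\varepsilon'+O(\sigma^2).$$

Here the remainder is a linear function of $(X,\varepsilon')$ with coefficients $O(\sigma^2)$. Call this residual $\sigma\varepsilon''$. The linear map $(X,\varepsilon')\mapsto(X',\varepsilon'')$ tends to the identity as $\sigma\to0$. Thus $(X',Y')$ can be coupled to equal an exact sample from $\theta^{(1)}$ with probability $1-o(1)$. The hybrid construction gives (A5).

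Finally, let $\ell_0$ and $\ell_1$ be the errors with respect to the two values. By (2), $\sigma\ell_0(\theta)\ge\|\theta-\theta^{(0)}\|$, and $2\sigma\ell_1(\theta)\ge\|\theta-\theta^{(1)}\|$ for small $\sigma$. Since $\|\theta^{(1)}-\theta^{(0)}\|=\sigma t$, we have $\ell_0+2\ell_1\ge t$. ∎

Now take $\mu^*<\mu<2\alpha$. Along a subsequence, $\Psi_n(\mu n)\to0$ and the minimizing quadratics converge to a unit quadratic $q$. Since $\|W\|\le K$, the minimizing sets $S_n$ satisfy

$$\psi_n:=\|P_{S_n}q(W)\|_F^2/n\to0 .$$

Choose $t_n\to\infty$ with $t_n^2\psi_n\to0$. Assumption 2 gives $E\|v\|^2\le Cn\psi_n$. For each $a>0$, therefore,

$$\frac1n\sum_iE\,\omega(t_nv_i)\le\sup_{|x|\le a}\omega(x)+\frac{Ct_n^2\psi_n}{a^2},$$

so the left side tends to zero. Also $2k-|S_n|\ge(2\alpha-\mu)n-2$.

With $\sigma=\sigma_n$ small enough, Lemma A1 gives two observed laws at distance $o(1)$. Under one of them, any estimator has error at least $B_n=t_n/3$ with probability at least $1/2-o(1)$. ∎

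## Appendix C. Proof of Theorem 3

The definition of diffuseness also applies to the restriction of $W$ to an invariant subspace of $\mathbb C^n$.

**Lemma A2.** *If $W$ is diffuse on invariant subspaces $\mathcal E$ of dimensions $N_n$, then $\alpha^*\ge\liminf_n\{N_n-\kappa(W)\}/(2n)$.*

**Proof.** Fix $\eta>0$ and a corresponding $t\le1$. Factor a unit quadratic over $\mathbb C$ as

$$q(w)=\gamma(a_1w+b_1)(a_2w+b_2),\qquad|a_i|^2+|b_i|^2=1.$$

The product of the two linear factors has coefficient norm at most $\sqrt2$, so $|\gamma|\ge1/2$.

If $|a_i|\ge1/(4K)$, all but $\eta n$ singular values of $a_iW+b_iI$ on $\mathcal E$ are at least $t/(4K)$. Otherwise $|b_i|\ge3/4$, and all of them are at least $1/2$. Hence $\|q(W)x\|\ge\tau\|x\|$ on a subspace of dimension at least $N_n-2\eta n$, where $\tau=t^2/(32K^2)$.

By (3), the codimension of $V_S$ is $|S|+\operatorname{rank}W_{S^c,S}\le|S|+\kappa(W)$. Consequently

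$$\#\{j:\mathrm{sv}_j(P_Sq(W))\ge\tau\}\ge N_n-\kappa(W)-|S|-2\eta n. \tag{A6}$$

Since $\eta$ is arbitrary, Theorem 2 gives the claim. ∎

For the upper bound, take a submatrix $W_{S^c,S}$ of rank $\kappa(W)$, and let $T$ index $\kappa(W)$ independent rows. Then $W_{T,T^c}$ has full row rank, so $V_{T^c}=\{0\}$ and $\Psi_n(n-\kappa(W))=0$. Theorem 2 gives the inequality in (7). If $W$ is diffuse, Lemma A2 with $\mathcal E=\mathbb C^n$ gives equality.

It remains to identify $\kappa(W)$. Lovász [16] proved the following for pairs of vectors $(a_j,b_j)$. For generic scalars $d_j$, the rank of $\sum_jd_j(a_jb_j^T-b_ja_j^T)$ is twice the largest number of pairs whose vectors are jointly linearly independent.

For the pairs $(We_j,e_j)$, this matrix is $WD-DW^T$. The pairs indexed by $S$ are jointly independent exactly when $W_{S^c,S}$ has full column rank. The largest such $S$ has size $\kappa(W)$, as one sees by keeping independent columns of a maximizing submatrix. Thus $\operatorname{rank}(WD-DW^T)=2\kappa(W)$. ∎

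## Appendix D. Proof of Theorem 4

We count small singular values by means of determinants, as in Craig and Simon (1983) [25]. Let a square matrix $M$ have order at most $n$, with $\|M\|\le3K$ and $|\det M|\ge e^{-C_0n}$. Since $|\det M|$ is the product of the singular values,

$$\#\{j:\mathrm{sv}_j(M)<t\}\le\frac{(C_0+\log 3K)\,n}{\log(1/t)}\qquad(0<t<1). \tag{A7}$$

Write $G=G_n$ and $N=2\nu_f(G)$.

**Lower bound.** Each nonzero term in the expansion of $\det(\zeta I-W)$ has at most $N$ off-diagonal factors. Hence

$$f(\zeta)=\zeta^{N-n}\det(\zeta I-W)$$

is a monic polynomial of degree $N$. Schur triangularization gives an invariant subspace $\mathcal E$ of dimension $N$ on which $W$ has characteristic polynomial $f$.

Choose disjoint edges and cycles covering $N$ vertices. Orient each cycle, and use both directions of each edge. This selects $N$ weights, and $f(\zeta)$ is affine in each of them. By maximality, no two uncovered vertices are adjacent. The product of the selected weights therefore has coefficient $\pm\zeta^{n-N}$ in $\det(\zeta I-W)$, and coefficient $\pm1$ in $f(\zeta)$.

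If a real variable $w$ has density at most $K$, then $E|aw+b|^{-1/2}\le(1+4K)|a|^{-1/2}$ for complex $a\ne0$ and $b$. Integrating over the selected weights one at a time yields

$$E|f(\zeta)|^{-1/2}\le(1+4K)^n .$$

Take a $1/n$-net of the disc $|\zeta|\le2K$ with $O(n^2)$ points. By Markov's inequality and the Borel–Cantelli lemma, almost surely $|f(\zeta)|\ge e^{-Cn}$ on this net for all large $n$.

Apply (A7) to $W-\zeta I$ on $\mathcal E$. Singular values are 1-Lipschitz in $\zeta$, and they are all at least 1 when $|\zeta|>2K$. So $W$ is almost surely diffuse on $\mathcal E$. A nonzero minor of $W_{S^c,S}$ yields a matching of the same size, so $\kappa(W)\le\nu(G)$. Lemma A2 now gives the lower bound in (8).

**Upper bound.** We use the fractional Tutte–Berge formula (Scheinerman and Ullman, 1997, Chapter 2) [26]. It gives a vertex set $A$ such that the set $J$ of isolated vertices of $G-A$ satisfies $|J|-|A|=n-N$.

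Take a maximum matching of $G'=G-A-J$. Let $T_1$ contain one end of each of its edges, and let $T_2$ contain the other ends. The matrix $W_{T_1,T_2}$ is almost surely invertible, because its determinant is a nonzero polynomial in the weights.

Put $S=(J\cup T_1)^c$ and let $z\in V_S$. Vertices in $J$ have neighbours only in $A$. The equations $(W^Tz)_j=0$, $j\in T_2$, therefore force $z=0$ on $T_1$. Then $W^Tz$ is supported on $A\subseteq S$, so it vanishes. Thus $P_SW=0$. Since $\nu(G)\le|A|+\nu(G')$,

$$|S|=n-|J|-\nu(G')=N-|A|-\nu(G')\le N-\nu(G).$$

Hence $\Psi_n(N-\nu(G))=0$, and Theorem 2 completes the proof. ∎

## Appendix E. Proof of Theorem 5

**(1)** On the event (A4), $\hat\sigma/\sigma$ is bounded above and below and $\ell(\hat\theta)$ is bounded. On $\mathcal P(b_n)$ we have $\|\beta_0\|+\|\delta_0\|\le C\|\lambda_0\|$. So (2) gives $|\hat\rho|\le1+\ell(\hat\theta)$ and

$$\|\Delta\beta\|+\|\Delta\delta\|+|\Delta\rho|\,\|(\beta_0,\delta_0)\|\le C\sigma\ell(\hat\theta).$$

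Thus $\|\hat\theta^\sharp-\theta_0^\sharp\|\le B'\sigma$ for a constant $B'$. For large $n$, the threshold lies strictly between $B'\sigma$ and $(b_n-B')\sigma$.

**(2)** Use the two parameter values of Appendix B.2, with $l=1$ if $q_2\ne0$ and $l=2$ if $q_2=0$. Their supports differ, in $\rho$ in the first case and in the second covariate in the second case. Let $q_{\min}$ be the smallest absolute value of a nonzero coefficient of $q$. For small $\sigma_n$, both values belong to $\mathcal P(q_{\min}t_n/2)$. Their observed laws are at distance $o(1)$.

**(3)** Take $A\ge2C/c_\psi$. On the event (A4), $Q(\theta^\dagger)\le AQ(\theta_0)$, so $\ell(\theta^\dagger)\le AC/c_\psi$. If also $\ell(\check\theta)\le1$, then $Q(\check\theta)\le2C\sigma\sqrt n\le AQ(\hat\theta)$. ∎

## Appendix F. Proofs of the Propositions

### Appendix F.1. Proof of Proposition 1

**(1)** Choose a linear functional $\varphi$ that is injective on $\mathbb Z^g$ and has a positive maximum over $\mathcal N$, attained at $a$. Let $J$ be the set of sites $i$ with $i+\mathcal N$ inside the cube, so that $|J|=n-o(n)$.

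The entry $(i,i'+a)$ of $W-\zeta I$ vanishes unless $\varphi(i')\le\varphi(i)$. Hence the submatrix with rows $J$ and columns $J+a$ is triangular, with diagonal entries $w_{i,i+a}$. Its determinant has modulus at least $K^{-n}$. By (A7), for $|\zeta|\le2K$, the matrix $W-\zeta I$ has at most $Cn/\log(1/t)+o(n)$ singular values below $t$. For larger $|\zeta|$ it has none. So $W$ is diffuse.

Split $J$ by the parity of $\lfloor\varphi(i)/\varphi(a)\rfloor$, and let $T$ be the larger class. Then $T$ and $T+a$ are disjoint, and $W_{T,T+a}$ is triangular and invertible. Thus $\kappa(W)=n/2-o(n)$, and Theorem 3 gives $\alpha^*=1/4$.

At $\alpha=1/4-\eta$, apply (A6) with $\eta/2$ in place of $\eta$ and $t=e^{-C/\eta}$. Theorem 1 then holds with $m=\lceil\eta n\rceil$ and $\tau=e^{-C/\eta}$, after enlarging $C$. This gives the bound on $B$.

**(2)** Divide the path into blocks of $L=4b+1$ sites, numbered $0,\dots,4b$. Within a block, set $w_{j-1,j}=1/2$ for odd $j<2b$, and $w_{j+1,j}=1/2$ for odd $j>2b$. All other neighbour weights are $1/4$, so $\|W\|\le1$. Let $S$ contain the odd positions and the leftover sites.

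For $z\in V_S$, the absolute values at even positions double up to the centre of a block and then halve. The end values are therefore $2^{-b}$ times the central value in modulus. The only nonzero entries of $W^Tz$ come from end sites acting across block boundaries. Hence $\|W^Tz\|\le2^{-b}\|z\|$, and $\|P_SW\|_F^2\le4^{-b}n$.

Since $\eta=1/(8L)$, we have $2k-|S|\ge n/(4L)-L-2$. For standard normal errors, $\omega(x)\le|x|$. With $q(w)=w$ and $n$ large, the first term of (A5) is thus at most $CtL2^{-b}$. Take $t=c2^b/L$ and $\sigma$ small, so that the distance in Lemma A1 is at most $1/2$.

**(3)** Fix $\epsilon>0$ and divide the lattice into cubes of a large fixed side, leaving $o(n)$ sites over. In each cube choose $T$ as in part (1). It contains at least a fraction $1/2-\epsilon$ of the cube, and all its neighbours lie in the cube.

Within a cube, subtract $h(W_{T,T+a})^{-1}(X_2)_T$ from $X_1$ on $T+a$, and call the result $X'$. On $T$, we have $X'=X$ and $WX_1'+hX_2'=WX_1$.

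The inverses are bounded uniformly over cubes. For a small fixed $h$, the laws of $X'$ and $X$ on each cube are therefore within $\epsilon$ in total variation. Couple $X'$ with an exact copy of $X$, independently across cubes, and use the same errors in both models. With probability tending to one, the coupling succeeds in at least a fraction $1-2\epsilon$ of the cubes.

The two samples then agree on at least $(1-2\epsilon)(1/2-\epsilon)n-o(n)$ records. For small $\epsilon$ they differ in at most $2k$ records, and the hybrid construction of Appendix B.2 applies. ∎

### Appendix F.2. Proof of Proposition 2

By McKay (1981) [27], the eigenvalue distribution of $A$ converges to a law with a density. Thus $W$ is diffuse. By Theorem 3, it suffices to find one diagonal $D$ with $\dim\ker(AD-DA)=o(n)$, since a generic $D$ has maximal rank. We compare matching and characteristic polynomials, following Abért et al. (2016) [28].

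Delete $o(n)$ edges so that the girth tends to infinity. This changes ranks by $o(n)$ and preserves the limiting law. Let $D$ carry a proper vertex colouring with values in $\{1,\dots,d+1\}$. The matrix $M=\mathrm i(AD-DA)$ is Hermitian, and $|M_e|^2$ is an integer in $[1,d^2]$ on each edge $e$. Define

$$f_M(x)=\sum_{\text{matchings }\mathcal M}(-1)^{|\mathcal M|}x^{n-2|\mathcal M|}\prod_{e\in\mathcal M}|M_e|^2 .$$

By Heilmann and Lieb (1972) [29], its roots are real and bounded in terms of $d$.

The coefficients of $x^{n-j}$ in $f_M$ and in $\det(xI-M)$ agree for $j$ below the girth. By Newton's identities, the two root distributions have the same moments of these orders. They therefore have the same subsequential weak limits.

Zero is a root of $f_M$ of multiplicity $n-2\nu$, where $\nu$ is the matching number. The product of the other roots is a nonzero integer. As in (A7), at most $n-2\nu+C_dn/\log(1/t)$ roots lie in $(-t,t)$. Letting $n\to\infty$ and then $t\to0$ gives

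$$\dim\ker M\le n-2\nu+o(n).$$

The same comparison applies with $A$ in place of $M$. The limiting law of $A$ has no atom at zero, so $n-2\nu=o(n)$. ∎

### Appendix F.3. Proof of Proposition 3

Put $\zeta_m=-1/(m-1)$, and consider a group of size $m$ with $j$ members in $S$.

If $j=0$, the group contributes $q(1)^2+(m-1)q(\zeta_m)^2$ to $\|P_Sq(W)\|_F^2$. If $j\ge1$, its part of $V_S$ consists of the zero-sum vectors on the remaining members. These are eigenvectors with eigenvalue $\zeta_m$, so the contribution is $(m-1-j)_+\,q(\zeta_m)^2$.

The smallest $j$ giving a zero contribution is therefore

- $m-1$ if $q(\zeta_m)\ne0$;
- $1$ if $q(\zeta_m)=0$ and $q(1)\ne0$;
- $0$ if $q(\zeta_m)=q(1)=0$.

If $\Psi_n(\mu n)\to0$ along a subsequence, we may take $q$ fixed, as in Appendix B.2. All but $o(n)$ groups must then contribute zero. Hence $\mu^*$ is the smallest limiting total cost per unit over $q$. A nonzero quadratic has at most two roots, so the best choice of roots is $\{1,\zeta_m\}$ or $\{\zeta_m,\zeta_{m'}\}$. These give the stated formula. ∎
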